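\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[boxruled,lined]{algorithm2e}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\F}{\mathbb{F}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\ket}[1]{| #1 \rangle}
\DeclareMathOperator{\codim}{codim}
\DeclareMathOperator{\df}{def}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}

\begin{document}

\title{The quantum query complexity of learning any linear class,\\ up to polylogarithmic factors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $\C$ be a $D$-dimensional space of functions from a finite set to $\F_q$. Counting the distinct queries that can be made to each subspace of $\C$ gives a lower bound, of order $\kappa(\C)$, on the number of quantum queries needed to identify a member of $\C$. We show that this bound is always nearly tight: an exact quantum algorithm, not necessarily time-efficient, uses $O(\kappa(\C)\log^8(D+1))$ queries. The implied constant does not depend on the field. The same holds, with $D=\log_2|\C|$, for every additively closed class of functions into any finite abelian group. The main tool is a new Freiman--Ruzsa theorem with an absolute constant, for random variables whose doubling stays small under a random dilation. It also improves the exponent in the polynomial Freiman--Ruzsa theorem for abelian groups of torsion $m$ from $O(m^3)$ to $O(\log m)$, which is optimal for prime $m$.
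\end{abstract}

\section{Introduction}

One quantum query can reveal much more about a function than a single value. Bernstein and Vazirani~\cite{bv} showed that it can reveal all $n$ coefficients of a linear function on $\F_2^n$. Montanaro~\cite{montanaro} showed that multilinear polynomials of constant degree $d$ in $n$ variables can be learned with $O(n^{d-1})$ queries over every finite field, whereas $\Omega(n^d)$ are needed classically. In both cases the algorithm matches a simple bound on the information carried by a query, and in both cases it relies on the special form of the functions. We show that, up to polylogarithmic factors, closure under addition is all that is needed, provided that the information bound is applied to subclasses too.

Throughout, $R$ is either a finite field $\F_q$ or the ring $\Z_m$ of integers modulo $m$. Let $\Omega$ be a finite set and $\Gamma$ a finite $R$-module. A {\em linear class} is a non-zero $R$-module $\C$ of functions $f:\Omega\to\Gamma$. For $R=\Gamma=\F_q$ this is a linear code. For $R=\Z_m$ it is an additive group of functions into an abelian group of exponent dividing $m$. Put $b=q$ when $R=\F_q$ and $b=2$ when $R=\Z_m$. For any finite $R$-module $W$ write $\dim W=\log_b|W|$, and let $D=\dim\C$. Logarithms with no base shown are to base 2, and {\em all implied constants in our results are absolute}.

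An algorithm accesses $f\in\C$ through the map $\ket{x}\ket{y}\mapsto\ket{x}\ket{y+f(x)}$. Let $Q(\C)$ and $Q_E(\C)$ be the numbers of queries needed to identify every $f\in\C$ with probability at least $2/3$ and with certainty, respectively. Classically $D$ queries suffice, and for $R=\Gamma=\F_q$ they are necessary.

Each $x\in\Omega$ and each character $\chi$ of $\Gamma$ give a character $f\mapsto\chi(f(x))$ of $\C$, which we call a {\em query character}. For a submodule $W\le\C$, let $N(W)$ be the number of distinct restrictions of query characters to $W$. For a binary code, $N(W)-1$ is the number of distinct non-zero columns in a generator matrix of $W$. Define
\[ \kappa(\C)=\max_{0\ne W\le\C}\frac{\log|W|}{\log N(W)}. \]
As $b\le N(W)\le|W|$, we have $1\le\kappa(\C)\le D$. The following bound is a standard dimension count (compare~\cite{fggs,zhandry}).

\begin{prop}
\label{prop:lower}
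Every linear class satisfies $Q(\C)\ge\lfloor\kappa(\C)\rfloor$.
\end{prop}

\begin{proof}
In the Fourier basis of the second register the oracle is diagonal, with entries $\chi(f(x))$. With measurements deferred, the state after $k$ queries is therefore $\sum_z z(f)\ket{v_z}$, where $z$ runs over products of $k$ query characters and the vectors $\ket{v_z}$ do not depend on $f$. For $f\in W$ these states span a space of dimension at most $N(W)^k$. Their success probabilities under any measurement sum to at most this dimension. Hence $N(W)^k\ge\frac23|W|$, and $k>\log|W|/\log N(W)-1$.
\end{proof}

For multilinear polynomials, the choice $W=\C$ gives the lower bound of~\cite{montanaro}. Our main result is that no linear class is much harder than Proposition~\ref{prop:lower} predicts.

\begin{thm}
\label{thm:main}
Let $\C$ be a linear class of dimension $D$ over any finite field or over any ring $\Z_m$. Then
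\[ \lfloor\kappa(\C)\rfloor\le Q(\C)\le Q_E(\C)=O\big(\kappa(\C)\log^8(D+1)\big), \]
and the upper bound is achieved by an algorithm that makes all its queries in parallel.
\end{thm}

We have not optimised the exponent 8, but it cannot be reduced below 1. The class of all $\F_2$-valued functions on $D$ points has $\kappa=D/\log(D+1)$. For this class the proof above bounds the success probability by $2^{-D}\sum_{i\le k}\binom Di$, so $Q\ge D/2$. The maximum over $W$ is also needed. If we take the direct sum of this class with the linear functions on a disjoint copy of $\F_2^D$, learning still takes $D/2$ queries, but $W=\C$ gives only a constant lower bound. For sufficiently symmetric classes, however, $W=\C$ is enough.

\begin{cor}
\label{cor:sym}
Suppose that a group of permutations of $\Omega$ preserves the linear class $\C$ but no submodule other than $0$ and $\C$. Then $Q(\C)$ and $Q_E(\C)$ are within a factor $O(\log^8(D+1))$ of $\log|\C|/\log N(\C)$.
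\end{cor}

Theorem~\ref{thm:main} concerns queries only. We do not claim that the algorithm is time-efficient, or that $\kappa(\C)$ is easy to compute.

The proof rests on a result in additive combinatorics. Let $H$ denote Shannon entropy to base $b$. For a random variable $X$ in a finite $R$-module, with independent copy $X'$, define
\[ \tau(X)=\E_{\lambda}\,H(X+\lambda X')-H(X), \]
where $\lambda$ is a uniformly random unit of $R$.

\begin{thm}
\label{thm:pfr}
There is an absolute constant $\gamma\ge1$ with the following property. If $R$ is a finite field or $\Z_m$, and $X$ is a random variable in a finite $R$-module, then some submodule $V$ satisfies
\begin{equation}
\label{eq:pfr}
H(X\bmod V)+\big[\dim V-H(X\mid X\bmod V)\big]\le\gamma\,\tau(X).
\end{equation}
\end{thm}

Both terms on the left are non-negative. Their sum is $2d[X;U_V]$, where $U_V$ is uniform on $V$ and $d[X;Y]=H(X-Y)-\frac12H(X)-\frac12H(Y)$ is the entropic Ruzsa distance, computed with independent copies. Gowers, Green, Manners and Tao~\cite{ggmt1,ggmt2} proved the following statement, Marton's polynomial Freiman--Ruzsa conjecture, with $O(m^3)$ in place of $O(\log m)$.

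\begin{cor}
\label{cor:pfr}
Let $G$ be a finite abelian group with $mG=0$, where $m\ge2$. For any random variables $X,Y$ in $G$ there is a subgroup $V$ with $d[X;U_V]=O(\log m)\,d[X;Y]$. Every non-empty $A\subseteq G$ with $|A+A|\le K|A|$ is covered by $(2K)^{O(\log m)}$ cosets of a subgroup of size at most $|A|$.
\end{cor}

An interval of length $\lfloor\sqrt m\rfloor$ in $\Z_m$ shows that the order $\log m$ is optimal for prime $m$.

The closest earlier work on the learning problem is that of Zhandry~\cite{zhandry}. He expressed the optimal success probability for any additive group of oracles as the answer to a counting problem, which he solved in special cases. Childs, van Dam, Hung and Shparlinski~\cite{cdhs} independently found this reduction for univariate polynomials, and Chen, Childs and Hung~\cite{cch} applied it to multivariate ones. Theorem~\ref{thm:main} approximately locates the threshold of this counting problem for every class, although for particular classes, such as that of~\cite{montanaro}, sharper bounds are known. For a linear code, $Q_E(\C)$ is the covering radius of the dual code. The theorem is thus an analogue for codes of the Kannan--Lov\'asz conjecture on lattices~\cite{kl}, in the polylogarithmic form proved by Reis and Rothvoss~\cite{rr}.

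Over $\F_2$, Cohen and Zakharov~\cite{cz} deduced from~\cite{ggmt1} that the entropy of a bounded number of summands is nearly additive modulo a small subspace. Park~\cite{park} sharpened their bounds, and a related result on rapid mixing appears in~\cite{lee}. Lemma~\ref{lem:growth}(a) below is a statement of the same type for arbitrarily many summands. The theorem of~\cite{ggmt2} loses a power of the characteristic, so it cannot serve as our starting point. Our proof of Theorem~\ref{thm:pfr} keeps the strategy of~\cite{ggmt1,ggmt2}, which decreases a distance using sums, fibres and the entropic Balog--Szemer\'edi--Gowers lemma~\cite{tao}. The new step is to reveal many copies of $X$ in a random basis, in the spirit of the conditioning argument of~\cite{rt}. This replaces the use of torsion.

\section{Proof of Theorem \ref{thm:main}}

Let $G$ be the group of characters of $\C$, written additively, and let $B\subseteq G$ be the set of query characters. Then $G$ is an $R$-module of dimension $D$, and $B$ generates $G$ and is closed under multiplication by $R$. Restricting characters to $W$ is the same as reducing them modulo the annihilator $V$ of $W$. Writing $\codim V=\dim G/V$, we therefore have
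\begin{equation}
\label{eq:kappa}
\log_b|B\bmod V|\ge(\codim V)/\kappa\quad\text{for every submodule }V\le G,
\end{equation}
where $\kappa=\kappa(\C)$. Let $kB$ be the set of sums of $k$ elements of $B$. The quantum part of the proof is the following known reduction.

\begin{lem}[\cite{zhandry,cdhs}]
\label{lem:quantum}
If $kB=G$, then Algorithm~\ref{alg:learn} learns every $f\in\C$ with certainty using $k$ parallel queries.
\end{lem}

\begin{algorithm}[H]
For each $z\in G$, fix a list $(x_1,\chi_1),\dots,(x_k,\chi_k)$ whose query characters sum to $z$\;
Prepare $|G|^{-1/2}\sum_z\ket z$ and compute the list for $z$ in a second register\;
For each $i$, use one query in the Fourier basis to apply the phase $\chi_i(f(x_i))$\;
Uncompute the list, apply the inverse Fourier transform over $G$, and measure\;
\caption{Learning $f\in\C$ when $kB=G$}
\label{alg:learn}
\end{algorithm}

\begin{proof}
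The state before the inverse transform is $|G|^{-1/2}\sum_z z(f)\ket z$, which is the Fourier transform of $\ket f$.
\end{proof}

We will show that $kB=G$ by following the entropy of a random walk with steps in $B$. For a random variable $X$ in a finite module $G$, let $S_k$ be the sum of $k$ independent copies of $X$. Let $\df(X)=\dim G-H(X)$ be its {\em deficiency}; the deficiency of $X\bmod V$ is taken in $G/V$. Call $X$ {\em invariant} if $\lambda X$ has the same law as $X$ for every unit $\lambda$. Say that $X$ has {\em rate} $\rho$ if
\[ H(X\bmod V)\ge\rho\codim V\quad\text{for every submodule }V\le G. \]
Both properties pass from $X$ to $S_k$ and to quotients of $X$. We first choose the steps of the walk.

\begin{lem}
\label{lem:minimax}
Some invariant random variable supported on $B$ has rate $\delta=1/(2\kappa(1+\log D))$.
\end{lem}

\begin{proof}
Put $g_X(V)=H(X\bmod V)-\delta\codim V$. This is concave in the law of $X$, and it is submodular: $g_X(V+V')+g_X(V\cap V')\le g_X(V)+g_X(V')$. We seek $X$ on $B$ with $g_X\ge0$. Multiplying it by an independent uniform unit will then make it invariant, and will preserve $g_X\ge0$ by concavity. By the minimax theorem, it suffices to find, for each distribution $\nu$ on submodules, some $X$ with $\E_\nu g_X\ge0$.

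Among the distributions $\nu'$ with $\E_{\nu'}g_X\le\E_\nu g_X$ for all $X$, choose one maximising $\E_{\nu'}(\dim V)^2$. Its support is a chain, since otherwise we could move equal mass from two incomparable submodules to their sum and intersection.

For each integer $0\le i\le\log D$, let $V_i$ be the largest member of the chain with codimension in $[2^i,2^{i+1})$, if there is one. Choose $X_i$ on $B$ so that $X_i\bmod V_i$ is uniform on $B\bmod V_i$. By \eqref{eq:kappa}, every $V$ in the chain with codimension in that range has
\[ H(X_i\bmod V)\ge H(X_i\bmod V_i)\ge2^i/\kappa\ge(\codim V)/(2\kappa). \]
By concavity, the equal mixture $X$ of the $X_i$ has $g_X\ge0$ on the chain. (If the chain is $\{G\}$, any $X$ will do.)
\end{proof}

The next lemma is our main application of Theorem~\ref{thm:pfr}. Part (a) says that if the entropy of a sum grows slowly, a submodule is responsible. Part (b) says the same about the information gained from repeated noisy observations.

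\begin{lem}
\label{lem:growth}
There is an absolute constant $C_1\ge1$ with the following property. Let $X$ be an invariant random variable in a finite $R$-module $G$, and let $k=2^J$ for an integer $J\ge1$.
\begin{itemize}
\item[(a)] Let $\beta=H(S_k)$. Then some submodule $V$ has
\[ \dim V\le C_1J^5\beta,\qquad H(X\bmod V)\le C_1J^2\beta/k. \]
\item[(b)] Let $\beta=I(\theta:\theta+X_1,\dots,\theta+X_k)$, where $\theta$ is uniform on $G$, the $X_i$ are copies of $X$, and all are independent. Then some submodule $V$ has
\[ \codim V\le C_1J^5\beta,\qquad\df(X)-\df(X\bmod V)\le C_1J^2\beta/k. \]
\end{itemize}
\end{lem}

Theorem~\ref{thm:pfr} is proved in Appendix~\ref{sec:pfr} and Lemma~\ref{lem:growth} in Appendix~\ref{sec:growth}. Together they let us raise the rate when it is small, moderate or close to 1.

\begin{lem}
\label{lem:rate}
Let $X$ be invariant, and put $c_0=1/(12C_1)$.
\begin{itemize}
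\item[(i)] If $X$ has rate $\delta=2^{-J}$ with $J\ge12$, then $S_k$ has rate $c_0/J^5$ for some $k\le2/(\delta J^3)$.
\item[(ii)] If $X$ has rate $\rho$, and $0<\rho,\eta\le1/2$, then $S_k$ has rate $1-\eta$ for some $k\le(\rho\eta)^{-O(1)}$.
\item[(iii)] If $X$ has rate $1-c_0/J^5$ for an integer $J\ge1$, then $S_k$ has rate $1-2^{-J}$ for some $k=O(J^4)$.
\end{itemize}
\end{lem}

\begin{proof}
Our choices of $k$ will depend only on the stated parameters. Since the hypotheses pass to quotients, it suffices to bound $H(S_k)$ in the ambient module, whose dimension we call $n$.

(i) Let $k$ be the least power of 2 that is at least $1/(\delta J^3)$, so $2\le k\le2^J$. Take $V$ from Lemma~\ref{lem:growth}(a). If $\dim V\ge n/2$, then $n/2\le C_1J^5H(S_k)$. Otherwise $\delta n/2\le H(X\bmod V)\le C_1J^2H(S_k)/k$. In both cases $H(S_k)\ge n/(2C_1J^5)$.

(ii) By invariance, $\tau(X)=H(S_2)-H(X)$. For $V$ as in \eqref{eq:pfr} we have $\codim V\le H(X\bmod V)/\rho$, so
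\[ \df(X)\le\codim V+\big[\dim V-H(X\mid X\bmod V)\big]\le\gamma\tau(X)/\rho. \]
Hence $\df(S_2)\le(1-\rho/\gamma)(1-\rho)n$, and $S_2$ has rate $\rho+\rho(1-\rho)/\gamma$. After $O(\log(1/\rho\eta))$ such doublings we reach rate $1-\eta$.

(iii) Put $\eta=c_0/J^5$, $\epsilon=c_0/J^3$ and $k=\lceil J/\epsilon\rceil+1$. Suppose that $\df(S_k)>2^{-J}n$. The deficiency cannot have shrunk by a factor $1-\epsilon$ at every step. So for some $Y=S_i$, taken independent of $X$,
\begin{equation}
\label{eq:stall}
u:=\df(Y)>2^{-J}n,\qquad H(Y+X)-H(Y)\le\epsilon u.
\end{equation}
The second inequality bounds $I(X:Y+X)$, so it remains true in every quotient.

Consider a quotient, of dimension $n'$, in which the images $\bar X,\bar Y$ satisfy $\df(\bar Y)\ge u/2$. We claim that it has a further quotient of dimension at most $n'/2$ in which the deficiency of $Y$ is smaller by at most $u/(4J)$. By \eqref{eq:stall},
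\[ u/2\le\df(\bar Y+\bar X)+\epsilon u\le\eta n'+\epsilon u, \]
so $\eta n'\ge2\epsilon u$. Let $\ell$ be the least power of 2 that is at least $\eta n'/(\epsilon u)$. Then $2\le\ell\le2^J$. Let $\theta$ be uniform on the quotient. Noisy observations of $\theta$ are independent given $\theta$, so
\begin{align*}
I(\theta:\theta+\bar Y_1,\dots,\theta+\bar Y_\ell)
&\le I(\theta:\theta-\bar X)+\ell\,I(\theta:\theta+\bar Y\mid\theta-\bar X)\\
&=\df(\bar X)+\ell\big(H(\bar Y+\bar X)-H(\bar Y)\big)\le3\eta n'.
\end{align*}
Lemma~\ref{lem:growth}(b), applied to $\bar Y$, gives a quotient of dimension at most $3C_1J^5\eta n'\le n'/2$. The deficiency lost is at most $3C_1J^2\epsilon u=u/(4J)$, as claimed.

Starting from the whole module, we can apply the claim $J+1\le2J$ times. The final quotient has dimension at most $2^{-J-1}n<u/2$, yet $Y$ has deficiency at least $u/2$ in it. This is impossible.
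\end{proof}

We can now finish the proof of Theorem~\ref{thm:main}. Since $B$ is a union of cyclic submodules that generate $G$, we have $\lfloor D\rfloor B=G$. We may therefore assume that $\Lambda=\log D$ exceeds any fixed constant.

Take $X$ and $\delta$ from Lemma~\ref{lem:minimax}, and put $J_0=\log(1/\delta)$, so that $\log\Lambda\le J_0\le2\Lambda$. We apply Lemma~\ref{lem:rate} five times, each time to the sum produced by the previous application, so the numbers of summands multiply. Two applications of (i) give rate $(\log\Lambda)^{-O(1)}$ using
\[ O(\delta^{-1}J_0^{-3})\cdot O(J_0^5)=O(\kappa\Lambda^3) \]
summands. Put $J=\lceil\Lambda\rceil+1$ and $J'=\lceil\log(J^5/c_0)\rceil$. Part (ii) raises the rate to $1-c_0/J'^5$, and part (iii) then raises it to $1-2^{-J'}\ge1-c_0/J^5$. These two steps cost a factor $(\log\Lambda)^{O(1)}$. A last application of (iii) gives rate $1-2^{-J}$ and costs a factor $O(\Lambda^4)$. Thus $H(S_k)\ge D-1/2$ for some
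\[ k\le\kappa\Lambda^7(\log\Lambda)^{O(1)}=O(\kappa\Lambda^8), \]
and in particular $|kB|>|G|/b$.

It follows that $2kB=G$. For $b=2$ this is because $kB$ meets $z-kB$ for every $z$. For $R=\F_q$ and $z\ne0$, two distinct elements of $kB$ lie in one coset of $\F_qz$. Their difference is a non-zero multiple of $z$, and $kB$ is closed under scalars, so $z\in2kB$. Lemma~\ref{lem:quantum} completes the proof of Theorem~\ref{thm:main}.

To deduce Corollary~\ref{cor:sym}, let $X$ be uniform on $B$ and consider the submodular function $g(V)=H(X\bmod V)-(H(X)/D)\codim V$. Its minimisers are closed under sums. The largest one is therefore preserved by the group, and so equals $0$ or $G$. As $g$ vanishes at both, $g\ge0$. Hence $\log_b|B\bmod V|\ge(\log_b|B|/D)\codim V$ for all $V$, which says that $\kappa(\C)=\log|\C|/\log N(\C)$.

\appendix

\section{Small doubling under random dilations}
\label{sec:pfr}

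Here we prove Theorem~\ref{thm:pfr} and Corollary~\ref{cor:pfr}. We use three standard entropy inequalities (see~\cite{tao,ggmt1}).
\begin{itemize}
\item[(E1)] If $Z$ is a function of $X$ and also a function of $Y$, then $H(Z)+H(X,Y)\le H(X)+H(Y)$.
\item[(E2)] If $X,Y,Z$ are independent, then $H(X+Y+Z)-H(X+Y)\le H(X+Z)-H(X)$.
\item[(E3)] If $Z$ is independent of $(X,Y)$, then $H(X-Y)\le H(X-Z)+H(Z-Y)-H(Z)$.
\end{itemize}
Here (E2) is data processing, and (E3) is (E1) applied to the pairs $(X-Z,Z-Y)$ and $(X,Y)$. The triangle inequality for $d[\cdot\,;\cdot]$ follows from (E3).

The first lemma is a version of the entropic Balog--Szemer\'edi--Gowers lemma~\cite{tao,ggmt1} that handles all dilations with the same conditioning.

\begin{lem}
\label{lem:bsg}
Let $T,Z$ be random variables in a finite $R$-module, and let $\omega$ be a further random variable. Suppose that $H(Z\mid\omega)=H(T+\mu Z\mid\omega)=a$ for all $\mu\in R$, and that $H(T\mid Z,\omega)=a'$. Then the average of $\tau$ over the conditional laws of $T$ given $(Z,\omega)$ is at most $3(a-a')$.
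\end{lem}

\begin{proof}
Let $T_1,T_2$ be conditionally independent copies of $T$ given $(Z,\omega)$, and fix a unit $\lambda$. Each of the pairs $(T_1,T_2)$ and $(T_1-\lambda Z,T_2+Z)$ determines $T_1+\lambda T_2$ and has entropy at most $2a$ given $\omega$. Together they determine $(T_1,T_2,Z)$, which has entropy $a+2a'$ given $\omega$. By (E1),
\[ H(T_1+\lambda T_2\mid Z,\omega)\le H(T_1+\lambda T_2\mid\omega)\le3a-2a'. \]
Now subtract $a'$ and average over $\lambda$.
\end{proof}

A {\em source} is a random variable $X$ in the module, together with finitely-valued side information $\omega$. Its {\em realisations} are the conditional laws of $X$ given $\omega$. Entropies of sources are always conditioned on the side information of all the sources involved, and independent copies have independent side information. Thus $d[X;Y]$ is the average distance between independent realisations, and it still obeys the triangle inequality.

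A source is {\em invariant} if dilation by any unit leaves the distribution of its random realisation unchanged. Any random variable $T$ gives an invariant source $T^*$, namely $\lambda T$ with the uniform unit $\lambda$ as side information. We have $d[T^*;T^*]=\tau(T)$, and $d[X;T^*]=d[X;T]$ for every invariant source $X$.

For an invariant source $X$, write $d=d[X;X]$, and let $H_n$ be the entropy of the sum $S_n$ of $n$ independent copies. Then $H_2-H_1=d$, and $0\le H_{n+1}-H_n\le d$ by (E2). If $r=\lambda+\lambda'$ is a sum of two units, then (E3) applied to $X+\lambda X'$, $-\lambda'X'$ and a third copy of $X$ gives
\begin{equation}
\label{eq:dilate}
H(X+rX')\le H_3+H_2-H_1\le H_1+3d.
\end{equation}

\begin{lem}
\label{lem:step}
Let $R$ be a finite field, or $\Z_m$ with $m$ a power of a prime $p$. Put $L=2^{13}$. For every invariant source $X$ there is an invariant source $Y$ with
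\[ d[Y;Y]\le(1-1/L)\,d[X;X],\qquad d[X;Y]\le L\,d[X;X]. \]
\end{lem}

\begin{proof}
Put $d_j=H_{2^{j+1}}-H_{2^j}$, so that $d_0=d$ and $d_j\le2^jd$. We first try fibres. Let $0\le j<13$ and $n=2^j$, and let $P,P',Z,Z'$ be independent copies of $S_n$. Let $F_j$ be the source $P$ with $P+Z$, and the side information of $Z$, added to its side information. It is invariant, and its entropy is $2H_n-H_{2n}=H_n-d_j$. Also
\[ H(P+P'\mid P+Z,P'+Z')\le H(P+P'\mid P+P'+Z+Z')=H_{2n}-d_{j+1}. \]
Consequently
\[ d[F_j;F_j]\le2d_j-d_{j+1},\qquad d[X;F_j]\le H_{n+1}-H_1+d_j/2\le Ld. \]
We are done unless $2d_j-d_{j+1}>(1-1/L)d$ for every $j<13$. In that case induction gives $d_j\le(1-1/L+2^j/L)d$ for $j\le13$, and hence
\begin{equation}
\label{eq:slow}
H_L-H_1\le14d,\qquad d[S_L;S_L]=d_{13}\le2d.
\end{equation}

Let $M=(X_1,\dots,X_L)$ consist of independent copies of $X$, and write $Mc=\sum_ic(i)X_i$ for $c\in R^L$. Let $c_1,\dots,c_L$ be the rows of an independent uniformly random invertible matrix, which we include in the side information. Define
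\[ a_t=H(Mc_t\mid Mc_1,\dots,Mc_{t-1}). \]
The rows are exchangeable, so $a_t$ is non-increasing. By the chain rule, $\sum_ta_t=LH_1$. We claim that, with $\Delta=98d$ and $X'$ a further copy of $X$,
\begin{equation}
\label{eq:first}
H(Mc_t)\le H_1+\Delta,\qquad H(X'-Mc_t)\le H_1+\Delta+d.
\end{equation}

Over a field every non-zero coefficient is a unit. By invariance the two entropies are then at most $H_L$ and $H_{L+1}$, and the claim follows from \eqref{eq:slow}.

Over $\Z_m$, fix $c_t$ and write each non-zero entry as a unit times $p^j$. By invariance we may discard the units. Adding independent summands, which cannot decrease entropy, we may then replace $Mc_t$ by $S_L+\sum_jp^jS_L^{(j)}$. Here $j$ runs over the positive exponents that occur, and the $S_L^{(j)}$ are independent copies of $S_L$. Each $p^j=(p^j+1)-1$ is a sum of two units. So by (E2), and \eqref{eq:dilate} applied to $S_L$, each exponent adds at most $3d_{13}\le6d$ to the entropy. A given entry of a random row is divisible by $p^j$ with probability at most $2^{-j}$. The expected number of positive exponents is therefore at most $\sum_{j\ge1}\min(1,2^{-j}L)=14$. This proves the first bound in \eqref{eq:first}. Subtracting $X'$ from the enlarged sum adds at most $d$ by (E2), which proves the second.

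Now $LH_1\le\frac L2a_1+\frac L2a_{L/2+1}$, so
\[ H_1+\Delta\ge a_1\ge\dots\ge a_{L/2+1}\ge H_1-\Delta. \]
Hence $a_{t-1}-a_t\le4\Delta/L$ for some $2\le t\le L/2+1$. For each $\mu\in R$, the list $(c_1,\dots,c_{t-2},c_t+\mu c_{t-1})$ has the same law as $(c_1,\dots,c_{t-1})$. Lemma~\ref{lem:bsg} therefore applies to $Mc_t$ and $Mc_{t-1}$, conditioned on $Mc_1,\dots,Mc_{t-2}$ and the side information.

Let $T$ be the random realisation of $Mc_t$ given $Mc_1,\dots,Mc_{t-1}$ and the side information. By Lemma~\ref{lem:bsg} and \eqref{eq:first},
\[ \E\,\tau(T)\le12\Delta/L\le d/6,\qquad\E\,d[X;T]\le H_1+\Delta+d-\tfrac12H_1-\tfrac12a_t\le2\Delta. \]
By Markov's inequality, some realisation has both $\tau(T)\le d/2$ and $d[X;T]\le6\Delta\le Ld$. Take $Y=T^*$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pfr}]
First let $R$ be as in Lemma~\ref{lem:step}. We show that for every invariant source $X$ there is a submodule $V$ with
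\begin{equation}
\label{eq:local}
d[X;U_V]\le3L^2\,d[X;X].
\end{equation}
Iterating Lemma~\ref{lem:step} gives invariant sources $Y_i$ with $d[Y_i;Y_i]\to0$ and $d[X;Y_i]\le L^2d[X;X]$. A realisation $T$ of $Y_i$ satisfies $\tau(T)=\E_\lambda d[T;\lambda T]\le2d[T;Y_i]$, and the right-hand side has mean $2d[Y_i;Y_i]$. By Markov's inequality we can choose realisations $T_i$ with $\tau(T_i)\to0$ and $d[X;T_i]\le3L^2d[X;X]$.

By compactness, a subsequence converges to a law $T$ that obeys the same distance bound and has $\tau(T)=0$. For every unit $\lambda$, the sum $T+\lambda T'$ is then independent of $T'$. So the law of $T$ is unchanged by translation by $\lambda(x-x')$ whenever $x,x'$ lie in its support. These elements additively generate a submodule $V$, and $T$ is uniform on a coset of $V$. This proves \eqref{eq:local}. Applied to $X^*$, it proves the theorem for these rings.

Now let $R=\Z_m$ for general $m$, let $X$ be a random variable, and put $\tau=\tau(X)$. Split the module into its primary components and write $X=(X_p)_{p\mid m}$. For a set $P$ of primes dividing $m$, with complement $P'$, let $X_P=(X_p)_{p\in P}$. Write $X_{P,<p}$ for the components in $P$ below $p$, and $X_{<p}$ for all components below $p$.

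Let $e\in R$ be the idempotent that projects onto the components in $P$. If $2\notin P$, then $e$ is a sum of two units by the Chinese remainder theorem. For any unit $\lambda$ we have $H(X+\lambda eX')\ge H(X_{P'})+H(X_P)$. Thus \eqref{eq:dilate}, applied to $X^*$, gives
\begin{equation}
\label{eq:cut}
I(X_P:X_{P'})\le3\tau.
\end{equation}
By symmetry between $P$ and $P'$, this holds for every $P$.

Let $Y_p$ be the invariant source $\lambda X_p$ with side information $(\lambda,X_{<p})$. Expanding $H(\lambda X-\lambda'X'\mid\lambda,\lambda')$ by the chain rule, and conditioning the term for $p$ on both $X_{<p}$ and $X'_{<p}$, shows that $\sum_pd[Y_p;Y_p]\le\tau$. Take $V_p$ from \eqref{eq:local} applied to $Y_p$, and put $V=\bigoplus_pV_p$ and $Z_p=X_p\bmod V_p$. Splitting $2d[Y_p;U_{V_p}]$ into its two non-negative terms, as in \eqref{eq:pfr}, and summing gives
\begin{equation}
\label{eq:primes}
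\sum_pH(Z_p\mid X_{<p})=O(\tau),\qquad\dim V\le H(X)+O(\tau).
\end{equation}
For each $P$, the chain rule and \eqref{eq:cut} give
\begin{align*}
\sum_{p\in P}H(Z_p\mid X_{P,<p})&\le\sum_{p\in P}\big[H(Z_p\mid X_{<p})+I(X_p:X_{P'}\mid X_{P,<p})\big]=O(\tau),\\
H(Z_P)&\le3\tau+\sum_{p\in P}H(Z_p\mid X_{P',<p}).
\end{align*}
Choose $P$ uniformly at random. The first and last sums in this display have the same expectation, so $\E H(Z_P)=O(\tau)$. Hence $H(X\bmod V)\le\E[H(Z_P)+H(Z_{P'})]=O(\tau)$. The left-hand side of \eqref{eq:pfr} equals $2H(X\bmod V)+\dim V-H(X)$, which is now $O(\tau)$ by \eqref{eq:primes}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:pfr}]
For independent $X,X'$ and a non-zero integer $a$, inequality (1.2) of~\cite{ggmt2} states that $H(X-aX')-H(X)\le O(1+\log|a|)\,d[X;X']$. Viewing $G$ as a $\Z_m$-module, we obtain $\tau(X)=O(\log m)\,d[X;X]$. As $d[X;X]\le2d[X;Y]$, Theorem~\ref{thm:pfr} gives the first statement.

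The second follows as in~\cite[Appendix B]{ggmt2}. If $X$ is uniform on $A$, then $d[X;-X]\le\log K$, so $d[X;U_V]\le C\log K$ with $C=O(\log m)$. Hence $K^{-2C}\le|V|/|A|\le K^{2C}$, and some coset of $V$ contains at least $K^{-C}\sqrt{|A||V|}$ points of $A$. Ruzsa's covering lemma covers $A$ by at most $K^{C+1}\sqrt{|A|/|V|}$ cosets of $V$. If $|V|>|A|$, pass to a subgroup of $V$ whose size lies between $|A|/m$ and $|A|$. In either case at most $mK^{2C+1}$ cosets are used.
\end{proof}

\section{Proof of Lemma \ref{lem:growth}}
\label{sec:growth}

We prove both parts together. In part (a), the idea is that modulo a suitable $V$, only $O(J^2)$ random linear combinations of $k$ copies of $X$ are needed to capture half of their joint entropy. Each combination has entropy $O(\beta)$, which gives the bound. Part (b) is dual to this.

Let $M=(X_1,\dots,X_L)$ consist of independent copies of $X$, and let $Mc=\sum_ic(i)X_i$ as before. For a submodule $V\le G$ and vectors $c_1,\dots,c_s\in R^L$, define
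\[ F_V(c_1,\dots,c_s)=\begin{cases}H(Mc_1\bmod V,\dots,Mc_s\bmod V)&\text{in case (a)},\\ H\big(M+\sum_{i\le s}c_i\psi_i\big)-H(M)&\text{in case (b)}.\end{cases} \]
Here the $\psi_i$ are uniform on $V$, independent of each other and of $M$, and $c\psi=(c(1)\psi,\dots,c(L)\psi)\in G^L$.

In both cases $F_V$ depends only on the span of its arguments, and is monotone and submodular as a function of the set of arguments. In case (b), submodularity is (E2). It is also additive over sets of vectors supported on disjoint blocks of coordinates. We write $F_V(c\mid c_1,\dots,c_s)$ for the increase caused by adding $c$ to the list.

Define the {\em cost} $w(V)$ to be $\dim V$ in case (a) and $\codim V$ in case (b). Say that $V'$ lies {\em beyond} $V$ if $V'\supseteq V$ in case (a), or $V'\subseteq V$ in case (b). Then $F_{V'}\le F_V$. Let $h(V)$ be the value $F_V(1)$ for $L=1$. It equals $H(X\bmod V)$ in case (a), and $\df(X)-\df(X\bmod V)$ in case (b). We must find $V$ with $w(V)=O(J^5\beta)$ and $h(V)=O(J^2\beta/k)$. If $\beta=0$, the submodule of cost 0 works, so assume that $\beta>0$.

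From now on $c_1,c_2,\dots$ are independent and uniform in $R^L$, and all entropies are conditioned on them. Put
\[ a_s(L,V)=\E\,F_V(c_s\mid c_1,\dots,c_{s-1}). \]
This sequence is non-increasing in $s$, and its sum is at most $Lh(V)$. If $L\le k$ and every entry of $c$ is zero or a unit, invariance gives $F_V(c)\le\beta$. Every vector is a sum of three such vectors. (In $\Z_m$, every $x$ is such that $x$ or $x-1$ is a sum of two units.) Thus, for $L\le k$,
\begin{equation}
\label{eq:as}
a_s(L,V)\le\min\{Lh(V)/s,\ 3\beta\}.
\end{equation}

\paragraph{Choosing the submodule.}
Put $r=\lceil68\gamma J\rceil$ and
\[ \Phi(V)=\frac\beta k+\sum_{j=0}^{J-1}\frac{a_1(2^j,V)}{2^j}, \]
so that $\beta/k\le\Phi\le7\beta$. Fix $V$ minimising $w(V)+r^3J\beta\ln\Phi(V)$. Comparison with the submodule of cost 0 gives
\[ w(V)\le r^3J\beta\ln(7k)=O(J^5\beta). \]
It remains to bound $h=h(V)$. We may assume that $h\ge\beta/k$, in which case $\Phi(V)\le2Jh$.

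Let $V'$ lie beyond $V$. Minimality, together with $e^{-x}\ge1-x$, gives $\Phi(V)-\Phi(V')\le\Phi(V)(w(V')-w(V))/(r^3J\beta)$. No term of $\Phi$ increases on passing to $V'$. So for each $L\in\{1,2,4,\dots,k/2\}$,
\begin{equation}
\label{eq:stable}
a_1(L,V)-a_1(L,V')\le\frac{2Lh}{r^3\beta}\big(w(V')-w(V)\big).
\end{equation}

\paragraph{Splitting one combination.}
Fix such an $L$ and abbreviate $a_s=a_s(L,V)$. Take independent uniform vectors $z_i=(c_i,c_i')\in R^{2L}$, and put $e_i=(c_i,0)$. For $s\ge2$ define
\[ \sigma_s=\E\,F_V(e_s\mid z_1,\dots,z_s,e_1,\dots,e_{s-1}),\qquad\epsilon_s=3\gamma(a_{s-1}-a_{s+1}). \]
We claim that there is a random submodule $V'$ beyond $V$ with
\begin{equation}
\label{eq:split}
\E[w(V')-w(V)]\le a_s+\epsilon_s,\qquad\sigma_s\le\epsilon_s+\E[a_1(L,V)-a_1(L,V')].
\end{equation}

In case (a), work in $G/V$. Let $T=Mc_s$, and let $\omega$ consist of the vectors $c_i$ and the values $Mc_1,\dots,Mc_{s-1}$. Let $(T',\omega')$ be the independent copy formed from the other $L$ coordinates. Then $H(T\mid\omega)=a_s$ and $\sigma_s=H(T\mid T+T',\omega,\omega')$.

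Apply Lemma~\ref{lem:bsg} to $Mc_s$ and $Mc_{s-1}$, conditioned on the earlier combinations. It shows that the average of $\tau$ over the laws of $T$ given $\omega$ is at most $3(a_{s-1}-a_s)$. By Theorem~\ref{thm:pfr} there is a submodule $K$, determined by $\omega'$, with
\begin{equation}
\label{eq:K}
H(T'\bmod K\mid\omega')+\big[\E\dim K-H(T'\mid T'\bmod K,\omega')\big]\le\epsilon_s.
\end{equation}
In particular $\E\dim K\le a_s+\epsilon_s$. The values $T+T'$ and $T'\bmod K$ together determine $T\bmod K$, so
\[ \sigma_s\le\epsilon_s+H(T\mid T\bmod K,K,c_s). \]
Since $K$ is independent of $(T,c_s)$, the last term equals $\E[a_1(L,V)-a_1(L,V')]$, where $V'$ is the preimage of $K$ in $G$. This proves \eqref{eq:split} in case (a).

In case (b), put $v=\dim V$ and $O_s=M+\sum_{i\le s}c_i\psi_i$. Then $F_V(c_1,\dots,c_s)=I(\psi_1,\dots,\psi_s:O_s)$, so the chain rule gives $a_s=I(\psi_s:O_s)$. Let $T=\psi_s$, and let $\omega$ consist of $O_s$ and the $c_i$, so that $H(T\mid\omega)=v-a_s$. Again let $(T',\omega')$ be the independent copy on the other coordinates.

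The total noise added to the $2L$ coordinates corresponds to the span of $z_1,\dots,z_s,e_1,\dots,e_s$. Given $T-T'$, it corresponds, up to a known shift, to the same list with $e_s$ omitted. By the chain rule,
\[ \sigma_s=I(T-T':\omega,\omega')=v-H(T-T'\mid\omega,\omega'). \]

For every $\mu\in R$ we have
\[ c_s\psi_s+c_{s+1}\psi_{s+1}=c_s(\psi_s+\mu\psi_{s+1})+(c_{s+1}-\mu c_s)\psi_{s+1}. \]
This change of variables preserves the joint law of the $c_i$ and $\psi_i$. So $\psi_s+\mu\psi_{s+1}$ and $\psi_{s+1}$ both have entropy $v-a_{s+1}$ given $O_{s+1}$. Moreover, the law of $\psi_s$ given $(\psi_{s+1},O_{s+1})$ is its law given $O_s$. By Lemma~\ref{lem:bsg}, the average of $\tau$ over the laws of $T$ given $\omega$ is at most $3(a_s-a_{s+1})$.

Theorem~\ref{thm:pfr}, applied in the module $V$, now gives $K\le V$, determined by $\omega'$ and satisfying \eqref{eq:K}. As $v-a_s\le H(T'\bmod K\mid\omega')+\E\dim K$, we get $\E[v-\dim K]\le a_s+\epsilon_s$. Revealing $T-T'$ first modulo $K$ and then completely, and using independence, gives
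\[ H(T-T'\mid\omega,\omega')\ge H(T\bmod K\mid\omega,K)+H(T'\mid T'\bmod K,\omega'). \]
By \eqref{eq:K}, it follows that $\sigma_s\le\epsilon_s+I(\psi_s\bmod K:O_s\mid K)$. Revealing $\psi_1,\dots,\psi_{s-1}$ can only increase this mutual information, so it is at most
\[ I(\psi_1\bmod K:O_1\mid K)=\E[a_1(L,V)-a_1(L,K)]. \]
This proves \eqref{eq:split} in case (b), with $V'=K$.

In both cases $a_s+\epsilon_s\le12\gamma\beta$ by \eqref{eq:as}. Combining \eqref{eq:split} with \eqref{eq:stable}, we obtain
\begin{equation}
\label{eq:sigma}
\sigma_s\le3\gamma(a_{s-1}-a_{s+1})+24\gamma Lh/r^3.
\end{equation}

\paragraph{Summing over scales.}
Put $t=r^2$ and $A(L)=\sum_{s\le t}a_s(L,V)$. The vectors $z_1,\dots,z_t,e_1,\dots,e_t$ have the same span as the vectors $(c_i,0)$ and $(0,c_i')$ for $i\le t$. By additivity over the two blocks,
\[ 2A(L)-A(2L)=\sum_{s=1}^t\E\,F_V(e_s\mid z_1,\dots,z_t,e_1,\dots,e_{s-1}). \]

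We bound the first $r$ terms by writing $e_s=(e_s+z_{t+1})-z_{t+1}$. Each of these two vectors is uniform and independent of $z_1,\dots,z_t$. So each such term is at most $2a_{t+1}(2L,V)\le4Lh/r^2$.

Each later term is at most $\sigma_s$, by submodularity. The first part of the bound \eqref{eq:sigma} telescopes, and $a_r\le Lh/r$, so
\[ 2A(L)-A(2L)\le\frac{4Lh}r+6\gamma a_r+\frac{24\gamma Lh}r\le\frac{34\gamma Lh}r. \]
Doubling $L$ therefore decreases $A(L)/L$ by at most $17\gamma h/r\le h/(4J)$.

Finally, $t$ random scalars generate the unit ideal with probability at least $1-\sum_{n\ge2}n^{-t}\ge3/4$, so $A(1)\ge3h/4$. After $J$ doublings we have $A(k)\ge kh/2$. But $A(k)\le3t\beta$ by \eqref{eq:as}. Hence $h\le6r^2\beta/k=O(J^2\beta/k)$, which proves Lemma~\ref{lem:growth}.\qed

\end{document}
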